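# How many tests a day contain an epidemic? A sharp threshold for dynamic group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daily testing followed by isolation can stop an epidemic, and pooling samples makes this cheaper. Existing optimality results for dynamic group testing concern the cost of finding every infection on every day. They do not say how many tests are needed to bring the disease under control.

We determine this number, with its leading constant, for the discrete-time SIR stochastic block model. Suppose that about $k$ of $N$ people are initially infected and that a test has Shannon capacity $\kappa$. The threshold is $\tau^* k\log_2(N/k)/\kappa$ tests per day, where $\tau^*$ is the value of a linear program for pruning a branching process. Above it, two rounds of tests a day end the epidemic after $O(k)$ infections, with $o(k)$ false isolations. Below it, every adaptive strategy with $O(k)$ false isolations lets a constant fraction of the population become infected.

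When transmission probabilities within and between communities are comparable, one round a day is optimal and $\tau^*=(\beta-r)/(1-r)$, where $\beta$ and $r$ are the daily infection and recovery rates. We characterize when communities lower this value, and show that they can lower it by an arbitrarily large factor.

## I. Introduction

Isolation stops an epidemic only if infected people are found faster than they multiply. A laboratory can run a limited number of tests per day, so one would like to know how large that number must be when samples may be pooled.

Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi [1] introduced a model in which this question can be posed precisely. It combines SIR dynamics, communities, daily pooled tests, a one-day delay and isolation. They required each day's tests to identify all infections, which turns each day into a static problem. They proved that known designs are order-optimal for this task when the within- and between-community transmission probabilities differ by a bounded factor. They left open the cases where tests are noisy or the daily state is not learned perfectly, and their simulations show errors accumulating in the latter case.

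Control does not require complete identification. Once that requirement is dropped, however, the problem no longer splits into days. Missed infections keep spreading and become correlated. A strategy may gather information about a person over several days, or wait to see which local outbreaks take off. We ask: *what is the smallest daily number of tests with which some strategy contains the epidemic, without isolating large numbers of healthy people?*

Our main result (Theorem 1) is that the answer is
$$T^*=(\tau^*+o(1))\,\frac{k\log_2(N/k)}{\kappa}.$$
Across this threshold the total number of infections jumps from $O(k)$ to $\Theta(N)$. The result holds whenever $1\ll k\ll N$, for communities whose size grows at any rate, and for any memoryless test noise.

The constant has a simple interpretation. Finding an infected person takes $\log_2(N/k)$ bits, of which a fraction $\alpha$ names the community and a fraction $\gamma=1-\alpha$ names the member. The first part is paid once per local outbreak and the second once per person. The *sizes* of almost all local outbreaks can be measured at negligible cost, without learning where they are. An optimal strategy therefore behaves like a controller who watches a branching process and pays only for addresses. The hardest step is to show that no strategy does better.

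We also evaluate the constant (Theorem 2). It equals $(\beta-r)/(1-r)$ in the regime of [1], and it tends to zero when small, internally supercritical communities are weakly coupled. One nonadaptive round per day attains the threshold in the first case, and does so asymptotically in the second. In general we use one extra round of negligible size.

Section II discusses related work and Section III gives the setup. Section IV contains the results and Section V concludes.

## II. Related Work

The closest works after [1] are by Arasli and Ulukus [2], [3], who limit the daily number of tests and analyze particular algorithms based on Dorfman testing and SAFFRON. Doger and Ulukus [4] study Dorfman testing with quarantine. Critical or optimal testing rates for given testing procedures have been derived in compartment models [5]–[7]. In particular, Wan, Zhang and Frazier [7] compute the test consumption of Dorfman pooling at the screening frequency that offsets the growth rate. The same balance explains the factor $\beta-r$ in our formula. We know of no earlier sharp containment threshold over all pooling strategies.

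For the static noiseless problem, exact nonadaptive recovery takes asymptotically
$$\min\{N,\ \max\{k\log_2(N/k),\ (k\log_2k)/\ln 2\}\}\tag{1}$$
tests [8], [9]. Approximate recovery is cheaper [10], and Aldridge [11] studies the number of tests per infection found. Static savings from communities or clustered infections appear in [12]–[14]. In our problem the strategy also chooses which infections to find and when.

Our result is analogous to the data-rate theorems of control theory [15], [16], and Lemma 5 adapts their device of counting control sequences. We also borrow the use of codes within bins [17], [18], the view of adaptive testing as coding with feedback [19], branching approximations with two levels of mixing [20], and the relaxation of a budget to hold in expectation [21].

## III. Preliminaries and problem formulation

Logarithms written $\log$ are binary. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability.

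### A. Preliminary: results from static group testing

A test has input 1 if its pool contains an infected sample, and input 0 otherwise. Its outcome is the output of a fixed memoryless channel $W$ with finite alphabet $\mathcal Y$ and capacity $\kappa>0$ bits. Noiseless tests have $\kappa=1$. An *item* is a set of samples, and it is infected if one of them is.

We use three standard facts [22].

- There is a law $Q$ on $\mathcal Y$ with $D(W(\cdot|o)\,\|\,Q)\le\kappa$ for $o=0,1$.
- Repeating a test $J$ times reveals its input with error probability $e^{-\Omega(J)}$.
- *Coded search.* Suppose exactly one of at most $2^\Lambda$ items is infected. Give each item a codeword, and let test $i$ pool the items whose $i$th symbol is 1. By the channel coding theorem, for fixed $\varepsilon>0$, $(1+\varepsilon)\Lambda/\kappa$ such tests find the item with maximal error probability tending to zero as $\Lambda\to\infty$.

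We also need a version of the approximate recovery theorem of Scarlett and Cevher [10]. Appendix A proves it by their method.

**Lemma 1.** *Fix $a\ge0$ and $\varepsilon>0$, and let $k,\Lambda\to\infty$. Suppose that $ak+o_P(k)$ out of at most $k2^\Lambda$ items are infected. Then $(a+\varepsilon)k\Lambda/\kappa$ random nonadaptive tests recover the infected set with $o_P(k)$ errors.*

### B. Discrete-time SIR stochastic block model

Following [1], there are $N/C$ communities of size $C$. A person's *address* consists of a community in $[N/C]$ and a position in $[C]$. Initially each person is infected independently with probability $k/N$. Each day $t=0,1,\dots$ has three steps.

1. Samples are taken from the non-isolated people, and at most $T$ tests are run on them.
2. Each infected non-isolated person infects each susceptible non-isolated person independently, with probability $q_1$ within a community and $q_2$ otherwise. Each person who was infected before this step then recovers with probability $r$.
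3. Using the test outcomes, the strategy permanently isolates a set of people.

Let $X_t$ be the number of infected non-isolated people when the samples of day $t$ are taken. We fix $r\ge0$ and assume throughout that $q_1\ge q_2$ and
$$k\to\infty,\quad k/N\to0,\quad C\to\infty,\quad C(q_1-q_2)\to\beta_1\ge0,\quad Nq_2\to\beta_2>0 .$$
We write $\beta=\beta_1+\beta_2$ and assume $r<\beta<1$. This is the range of interest: for $\beta<r$ the epidemic shrinks unaided, and for $\beta>1$ it grows even under complete testing.

Put $L=\log(N/k)$ and $G=\min\{C,N/k\}$, and define
$$\gamma=\lim\frac{\log G}{L},\qquad \alpha=1-\gamma,\qquad \lambda=1-r+\beta,\qquad \tau_0=\frac{\beta-r}{1-r}.$$
We assume that the limit exists, as it always does along a subsequence. Note that $\lambda>1$ and $0<\tau_0<1$.

### C. The containment problem

A strategy knows the parameters and the communities, may be randomized, and observes only test outcomes. It may always use the outcomes of earlier days. It is *one-round* if it chooses all of a day's pools at once, as in [1]. It is *two-round* if it runs two successive batches on the day's samples, and *adaptive* if each pool may depend on all earlier outcomes.

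An isolation is *false* if the person was not infected when that day's samples were taken.

**Definition 1.** A strategy *contains* the epidemic if whp the epidemic dies out with $O(k)$ infections and $o(k)$ false isolations in total.

## IV. Main results

This section is organized as follows.

- We embed the epidemic in a branching forest, define $\tau^*$, and state Theorem 1.
- We prove the lower bound by converting an arbitrary strategy into a pruning of the forest.
- We prove the upper bound by implementing an arbitrary pruning policy with pooled tests.
- We evaluate $\tau^*$ and describe near-optimal policies.

### A. The pruning program and the threshold

Let $b_1=C\ln\frac{1-q_2}{1-q_1}$ and $b_2=-N\ln(1-q_2)$, so that $b_i\to\beta_i$. Build a forest with $\mathrm{Poi}(-N\ln(1-k/N))$ roots, all alive on day 0. A node alive on day $t$ produces $\mathrm{Poi}(b_1)$ *local* and $\mathrm{Poi}(b_2)$ *global* children, which are first alive on day $t+1$. The node itself stays alive with probability $1-r$.

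A *cluster* is a component under local edges. Give each cluster $c$ a uniform community $A_c$ and each node $v$ a uniform position $B_v$, all independently. The address of $v\in c$ is $(A_c,B_v)$.

Call a node *real* if it is a root, or if it is produced by a real non-isolated node while its own address is susceptible and not isolated. If several nodes reach an address simultaneously, only the first in a fixed order is real. By Poisson splitting, the real nodes have exactly the law of the epidemic.

Up to a fixed day $h$, the tree sizes have bounded second moments. Hence, by the Cauchy–Schwarz inequality,
$$\text{any collection of }o_P(k)\text{ trees contains }o_P(k)\text{ nodes.}\tag{2}$$

**Lemma 2.** *Fix $h$, let $\omega=\min\{\sqrt G,L\}$, and suppose that $O_P(k)$ people are isolated by the end of day $h$. Then all but $o_P(k)$ nodes of the forest up to day $h$ have the following properties:*

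- *no other node of this forest has the same address;*
- *the address is not isolated before the node is first alive;*
- *the community has at most $\omega C/G$ isolated members at the end of day $h$.*

The proof is in Appendix B. We call the exceptional nodes *obstructed*.

Now take a single tree with rates $\beta_1,\beta_2$, observed by a controller. On any day the controller may *locate* a cluster at price $\alpha$, and may *remove* nodes of located clusters at price $\gamma$ each. A located cluster stays located. A node removed on day $t$ still produces its children of day $t$, and then disappears. The alive nodes that remain in this pruned process are called *present*. To *empty* a cluster is to remove all its present nodes.

A cluster has state $(\ell,s)$, where $\ell\in\{0,1\}$ indicates whether it is located and $s\ge1$ counts its present nodes. An action is a pair $(\ell',y)$ with $\ell\le\ell'\le1$ and $0\le y\le\ell's$, where $y$ nodes are removed. The next size has the law
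$$P(\cdot\mid s,y)=\text{law of }\ \mathrm{Bin}(s-y,1-r)+\mathrm{Poi}(\beta_1s).$$

For a possibly randomized policy that does not see the future, let $z_t(\ell,s,\ell',y)$ be the expected number of clusters with the given state and action on day $t$. Write
$$m_t(\ell,s)=\sum_{\ell',y}z_t,\qquad x_t=\sum s\,z_t,\qquad \mathrm{cost}_t=\sum\big(\alpha(\ell'-\ell)+\gamma y\big)z_t .$$
Then $m_0$ is the unit mass at $(0,1)$, and
$$m_{t+1}(\ell',s')=\sum_{\ell,s,y}z_t(\ell,s,\ell',y)P(s'\mid s,y)+\beta_2x_t\,\mathbf 1\{(\ell',s')=(0,1)\}.\tag{3}$$
A nonnegative solution $z$ of these equations is a *flow*. Every flow comes from a policy, namely the one that picks each cluster's action independently with probabilities $z_t/m_t$.

**Definition 2.** The *containment constant* is the value of the countable linear program
$$\tau^*=\inf\Big\{\sup_t\mathrm{cost}_t(z)\ :\ z\text{ is a flow with }\sup_tx_t(z)<\infty\Big\}.$$
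It depends only on $\beta_1,\beta_2,r$ and $\gamma$.

**Theorem 1 (Containment threshold).** *Fix $\tau>0$ and let $T=\lfloor\tau kL/\kappa\rfloor$.*

*(i) If $\tau<\tau^*$, then under every adaptive strategy with $O_P(k)$ false isolations, whp at least $\delta N$ people become infected. Here $\delta>0$ depends only on $\beta_1,\beta_2,r$.*

*(ii) If $\tau>\tau^*$, a two-round strategy whose first round uses $o(T)$ tests contains the epidemic within $O(\log k)$ days. If $\tau>\tau_0$, a one-round strategy does so.*

### B. Lower bound for all strategies

Fix a strategy as in Theorem 1(i). We may assume that it runs exactly $T$ tests each day. Let $Y_t$ be the outcomes of day $t$, and let $Y^t=(Y_0,\dots,Y_t)$. Let $S_t$ consist of the strategy's random coins and the forest up to day $t$, *without* addresses.

List the address variables as $\xi_1,\xi_2,\dots$ in order of first appearance, with $A_c$ before the positions of the nodes of $c$. If $\xi_j$ has appeared by day $t$ and has $R_j$ possible values, define
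$$\imath_j(t)=\log\big(R_j\,\mathbb P(\xi_j\mid\xi_{<j},S_t,Y^t)\big),$$
with the conditional probability evaluated at the realized values. Otherwise set $\imath_j(t)=0$. Let $\Delta_j(t)=\imath_j(t)-\imath_j(t-1)$, and define the *credit*
$$u_j(t)=\frac1L\sum_{t'\le t}\max\{\Delta_j(t'),0\}.$$
We write $u_c$ and $u_v$ for the credits of $A_c$ and $B_v$.

**Lemma 3.** *Fix $t$ and $\varepsilon\in(0,1)$, and put $\alpha'=(1-\varepsilon)\alpha$ and $\gamma'=(1-\varepsilon)\gamma$.*

*(a) We have $\sum_j\big(u_j(t)-u_j(t-1)\big)\le\tau k+o_P(k)$.*

*(b) Only $o_P(k)$ nodes $v\in c$ of the forest up to day $t$ have their address isolated by the end of day $t$ while $u_c(t)<\alpha'$ or $u_v(t)<\gamma'$.*

In words, each day's tests create a limited amount of credit, and almost every isolated node has been paid for.

*Proof.* (a) Given $S_{t-1}$, the next step of the forest and its new addresses are independent of the old addresses and of $Y^{t-1}$. We may therefore condition on $S_t$ in the definition of $\imath_j(t-1)$. The chain rule and Bayes' rule then give
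$$\sum_j\Delta_j(t)=\sum_{i=1}^T\log\frac{W(Y_{t,i}\mid O_{t,i})}{Q(Y_{t,i})}+\log\frac{Q^{\otimes T}(Y_t)}{\mathbb P(Y_t\mid S_t,Y^{t-1})},$$
where $O_{t,i}$ is the input of test $i$.

The terms of the sum on the right are bounded and have conditional means at most $\kappa$. By Azuma's inequality, that sum is at most $\kappa T+O_P(\sqrt T)$. The last ratio has mean at most one, so whp its logarithm is at most $k$.

Also $\mathbb E[2^{-\Delta_j(t)}\mid S_t]\le1$, so the negative part of $\Delta_j(t)$ has conditional mean at most 2. The negative parts thus sum to $O_P(k)$. Dividing by $L\to\infty$ proves (a).

(b) Let $\mathcal L$ be a list of values determined by $(\xi_{<j},S_t,Y^t)$. Summing posterior probabilities over the list gives
$$\mathbb P\big(\xi_j\in\mathcal L,\ |\mathcal L|\le m,\ \imath_j(t)<\theta L\ \big|\ S_t\big)\le m2^{\theta L}/R_j.\tag{4}$$
Note that $u_j(t)<\theta$ implies $\imath_j(t)<\theta L$, and is impossible if $\theta=0$.

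Suppose $\alpha>0$, so that $\log C=(\gamma+o(1))L$. Apply (4) to $A_c$ and the list of communities with an isolated member. Only $O_P(k)$ people are isolated by day $t$, so whp this list has size at most $m=kL$. The bound is
$$kL\,2^{\alpha'L}C/N=2^{-(\varepsilon\alpha-o(1))L}\to0.$$

Suppose $\gamma>0$. Apply (4) to $B_v$ and the list of isolated positions in $A_c$. By Lemma 2, this list has size at most $m=\omega C/G$ for all but $o_P(k)$ nodes. The bound is
$$\omega2^{\gamma'L}/G=2^{-(\varepsilon\gamma-o(1))L}\to0.$$
Summing both bounds over the nodes proves (b). ∎

**Lemma 4.** *If $\tau<\tau^*$, then for every constant $M$ there is an $h$ such that whp $\max_{t\le h}X_t>Mk$.*

*Proof.* Choose $\varepsilon$ with $\tau'=\tau/(1-\varepsilon)<\tau^*$.

*Step 1: the horizon.* For every flow, $\sum s^2z_t$ is bounded by a constant depending only on $t$ and the rates. Under such a bound, coordinatewise limits preserve (3), $x_t$ and $\mathrm{cost}_t$. Hence there is an $h$ such that
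$$\text{no flow has }x_t\le M\text{ and }\mathrm{cost}_t\le\tau'\text{ for all }t\le h.\tag{5}$$
Otherwise a diagonal limit would show that $\tau^*\le\tau'$.

*Step 2: redirecting credit.* A strategy may learn a position before it learns the community, so we move credit to the cluster first. Put $\bar u_v=\min\{u_v,\gamma'\}$ and
$$w_c=\min\{u_c,\alpha'\}+\sum_{v\in c}\bar u_v,\qquad \varphi_c=\min\{w_c,\alpha'\}.$$
The remainder $w_c(t)-\varphi_c(t)$ is nondecreasing in $t$ and at most $\sum_{v\in c}\bar u_v(t)$. We can therefore split it, day by day, into nondecreasing shares $0\le\varphi_v(t)\le\bar u_v(t)$. If $u_c(t)\ge\alpha'$, then necessarily $\varphi_c(t)=\alpha'$ and $\varphi_v(t)=\bar u_v(t)$ for all $v\in c$.

*Step 3: rounding.* Give each cluster and each node an independent uniform variable $U\in(0,1)$. Prune the forest by the following rule on day $t$:

- locate $c$ if $\varphi_c(t)\ge\alpha'U_c$;
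- remove a present node $v\in c$ if $\varphi_c(t)=\alpha'$ and $\varphi_v(t)\ge\gamma'U_v$.

When $\alpha'>0$, a cluster is newly located on day $t$ only if $\varphi_c(t-1)<\alpha'U_c\le\varphi_c(t)$. The analogous statement holds for removals when $\gamma'>0$.

Condition on everything except the $U$'s. At prices $\alpha',\gamma'$, the spending on day $t$ is then at most a sum of $O_P(k)$ independent bounded variables with total mean $\sum_c(w_c(t)-w_c(t-1))$. By Lemma 3(a), this mean is at most $\tau k+o_P(k)$. At prices $\alpha,\gamma$, the spending is therefore at most $\tau'k+o_P(k)$.

*Step 4: comparison with the epidemic.* Discard every tree containing an obstructed node, or a node counted in Lemma 3(b) for some $t\le h$. By (2), this discards $o_P(k)$ nodes.

In each remaining tree, every present node is real and not isolated. To see this, use induction on the day. A root, or a new child of a present node, is real and not isolated because it is unobstructed. A present node that is isolated at the end of day $t$ has $u_c(t)\ge\alpha'$ and $u_v(t)\ge\gamma'$, so it is removed on day $t$.

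Thus at most $X_t+o_P(k)$ nodes are present on day $t$.

*Step 5: passing to the limit.* Let $\hat z_t$ count the clusters of the pruned forest by state and action, divided by $k$. The actions through day $t$ are determined by $S_t$, its addresses, $Y^t$ and the $U$'s. Given these, the clusters make independent transitions and a Poisson number of new clusters appears. By Chebyshev's inequality, $\hat z$ satisfies the initial condition and each equation (3) up to $o_P(1)$. Moreover $\sum s^2\hat z_t=O_P(1)$.

Suppose that $\mathbb P(\max_{t\le h}X_t\le Mk)$ stays bounded away from zero along a subsequence. We can then pick outcomes in this event along which the second moments are bounded and all the errors above tend to zero. A coordinatewise limit of $\hat z$, continued by any policy after day $h$, is a flow contradicting (5). ∎

The next lemma shows that once the epidemic has outgrown the budget, it keeps doubling. Its proof is in Appendix C.

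**Lemma 5.** *There are $\delta>0$ and $h$ depending only on $\beta_1,\beta_2,r$, and $M_0$ depending also on $\tau$ and $W$, with the following property for large $N$. Condition on any history up to the start of day $t$ in which $X_t=x\in[M_0k,\delta N]$ and at most $2\delta N$ people are non-susceptible or isolated. Then, with probability $1-O(1/x)$, either $X_s\ge2x$ for some $s\in(t,t+h]$, or more than $x$ false isolations occur on days $t,\dots,t+h-1$.*

*Proof of Theorem 1(i).* Fix $M\ge M_0$. Let $E$ be the event that there are at most $Mk$ false isolations and at most $\delta N$ infections in total. Let $t_0$ be the first day with $X_t>Mk$, and let $t_{i+1}$ be the first day after $t_i$ with $X_t\ge2X_{t_i}$.

By Lemma 4, $t_0$ is finite whp. On $E$ there is then a last finite $t_i$, and on that day the hypotheses of Lemma 5 hold while its conclusion fails. Hence
$$\mathbb P(E)\le o(1)+\sum_{i\ge0}O\big(1/(2^ik)\big)=o(1).$$
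The number of false isolations is $O_P(k)$ and $M$ is arbitrary, so the claim follows. ∎

### C. Strategies that attain the threshold

We use two reductions, both proved in Appendix D. The first turns a bounded flow into a decaying one. The second shows that a small remnant can be eliminated without accumulating errors.

**Lemma 6.** *If $\tau>\tau^*$, there is a flow with $\sup_t\mathrm{cost}_t<\tau$ and $\sum_tx_t<\infty$.*

**Lemma 7.** *Fix $\tau>0$ and $K$. Suppose that for each $\eta>0$ there are a constant $h$ and a strategy for days $0,\dots,h-1$ under which, whp, $X_h\le\eta k$, at most $Kk$ people are infected, and at most $\eta k$ are falsely isolated. Then some strategy with the same budget and number of rounds contains the epidemic within $O(\log k)$ days.*

*Proof of Theorem 1(ii).*

**One round.** Take $\tau'\in(\tau_0,\tau)$ and set
$$x_0=1,\qquad y_t=\min\{x_t,\tau'\},\qquad x_{t+1}=\lambda x_t-(1-r)y_t.$$
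Since $(1-r)\tau'>\lambda-1$, the sequence drops by at least a fixed amount per day until $x_t\le\tau'$. After that it is multiplied by $\beta$ each day. So $\sum_t x_t<\infty$.

On day $t$, select each person independently with probability $y_t/x_t$. Apply Lemma 1 to the selected people, with $a=y_t$ and $\Lambda=L$, and isolate the estimated set. This fits within the budget.

Suppose $X_t=kx_t+o_P(k)$. Then $ky_t+o_P(k)$ infected people and $o_P(k)$ others are isolated, independently of the day's recoveries. By Lemma 2, there are $\beta kx_t+o_P(k)$ new non-isolated infections. Hence $X_{t+1}=kx_{t+1}+o_P(k)$, and Lemma 7 applies.

**Two rounds.** If $\alpha=0$, then $\tau^*=\tau_0$ by Theorem 2(i) below, whose proof concerns only flows, and we are done. So let $\alpha>0$, which implies $N/(kC)\to\infty$. Take the flow of Lemma 6, and fix $h$ and a small $\varepsilon>0$.

Choose an integer $J\to\infty$ with $J^3=o(L)$ and $J=o(\min\{C,N/(kC)\})$. Divide the communities evenly into $\lceil Jk\rceil$ *buckets*, and the positions evenly into $J$ intervals. A *cell* consists of the people in one bucket whose positions lie in one interval. Each bucket stores a flag $\ell$, initially 0. Each day $t<h$ proceeds as follows.

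1. *Census.* Test every cell $J$ times. This takes $O(J^3k)=o(T)$ tests. For each bucket with $s\ge1$ cells declared infected, draw an action $(\ell',y)$ from the flow's policy for state $(\ell,s)$.
2. *Addresses.* If $\ell'>\ell$, run a coded search over the bucket's communities, store the result, and set the flag. In the same round, run a coded search over positions in each of the $y$ lowest cells declared infected. Here an item consists of the people with a given position in *all* communities of the bucket.
3. *Isolation.* Isolate the decoded positions in the stored community.

A bucket has at most $2^{(\alpha+o(1))L}$ communities, and $C=2^{(\gamma+o(1))L}$. So $(\alpha+\varepsilon)L/\kappa$ and $(\gamma+\varepsilon)L/\kappa$ tests suffice for the two kinds of search. We first analyze the scheme without the cap of $T$ tests.

Give each cluster its own random numbers for drawing actions. Let a bucket use those of the first cluster that falls in it, or fresh numbers if there is none. This leaves the law of the strategy unchanged. Prune each tree by the policy with these numbers, always removing the nodes with the lowest positions. The pruned trees are i.i.d., so the law of large numbers gives $kx_t+o_P(k)$ present nodes and spending $k\,\mathrm{cost}_t+o_P(k)$ on day $t$.

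Call a tree *clean* if, up to day $h$:

- each of its clusters is alone in its bucket;
- its nodes lie in distinct cells;
- no census or search in its buckets is decoded wrongly.

For a tree of given size, the first two conditions fail with probability $O(1/J)$, and a census error has probability $Je^{-\Omega(J)}$. If none of these failures occurs, each search up to the first search error has exactly one infected item, so it fails with probability $o(1)$. Thus only $o_P(k)$ trees are unclean, and by (2) they hold $o_P(k)$ nodes.

On a clean tree, induction on the day shows that the infected non-isolated people are exactly the present nodes. Any search outside the buckets of clean trees is triggered by a cell that was misread or that contains a node of an unclean tree. There are $o_P(k)$ such cells, since $kJ^2e^{-\Omega(J)}=o(k)$. Each causes at most two searches and one isolation per day.

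It follows that $X_t=kx_t+o_P(k)$ and that there are $o_P(k)$ false isolations. The number of tests on day $t$ is at most
$$\big(\mathrm{cost}_t+2\varepsilon x_t+o_P(1)\big)kL/\kappa.$$
For small $\varepsilon$ this is whp below $T$, so imposing the cap whp changes nothing. Since $\sum_tx_t<\infty$, Lemma 7 completes the proof. ∎

### D. The value of the threshold

**Theorem 2.**

*(i) We have $\tau^*>0$ and $\gamma\tau_0\le\tau^*\le\tau_0$.*

*(ii) The equality $\tau^*=\tau_0$ holds if and only if $\alpha=0$ or $\beta_1=0$.*

*(iii) Let $\alpha=1$ and fix $r<\beta_1<1$. Let $\sigma\in(0,1]$ solve $1-\sigma=(1-(1-r)\sigma)e^{-\beta_1\sigma}$. Then, as $\beta_2\to0$,*
$$\tau^*=(1+o(1))\,\frac{\sigma\ln(1-r+\beta_1)}{\ln(1/\beta_2)}.$$
*In this limit, taken after $N\to\infty$, one-round strategies contain the epidemic with $\tau=(1+o(1))\tau^*$.*

*Proof.* Let $y_t=\sum y\,z_t$. Every flow satisfies $x_{t+1}=\lambda x_t-(1-r)y_t$. If $x_t$ is bounded, this gives
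$$(1-r)\sum_{t\ge0}\lambda^{-t-1}y_t=1.\tag{6}$$
Hence $\sup_ty_t\ge\tau_0$, and so $\tau^*\ge\gamma\tau_0$. Conversely, locate and empty each cluster with probability $\tau_0$ each day. This keeps $x_t=1$ at cost at most $\tau_0$. In particular, $\tau^*=\tau_0$ when $\alpha=0$.

If $\beta_1=0$, each cluster is a single node, so $\sum_{t\le n}y_t\le\sum_{t\le n}\mathrm{cost}_t$ for all $n$. Summation by parts in (6) gives $\tau^*\ge\tau_0$.

Now let $\alpha,\beta_1>0$. Use the policy above, but with probability $\tau_0-\varepsilon$ on day 0. Then $x_t=1+(1-r)\varepsilon$ for $t\ge1$. The local children of a node share a cluster, so the expected number of clusters on day $t\ge1$ is at most $x_t-\theta x_{t-1}$, where
$$\theta=\mathbb E\max\{\mathrm{Poi}(\beta_1)-1,0\}>0.$$
Thus $\mathrm{cost}_t\le\tau_0(1+\varepsilon-\alpha\theta)$ for $t\ge1$, and a small $\varepsilon$ gives $\tau^*<\tau_0$.

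Positivity when $\gamma=0$, and part (iii), are proved in Appendix E. ∎

If $q_1=O(q_2)$, then either $\beta_1=0$, or $C=\Theta(N)$ and hence $\alpha=0$. This gives the following answer in the regime studied in [1].

**Corollary 1.** *Suppose $\alpha=0$ or $\beta_1=0$, as holds whenever $q_1=O(q_2)$. Then one-round and adaptive strategies have the same containment threshold,*
$$T^*=(1+o(1))\,\frac{\beta-r}{1-r}\cdot\frac{k\log(N/k)}{\kappa}.$$

In general it suffices to locate the largest outbreaks first. A *threshold rule* locates, on day $t$, the unlocated clusters of size at least some $s_t\in\{1,2,\dots,\infty\}$. Depending only on $t$, it then either empties all located clusters or removes nothing.

**Proposition 1.** *For every flow, every $h$ and every $\eta>0$, there is a finite mixture of threshold rules whose values of $\mathrm{cost}_t$ and $x_t$ exceed those of the flow by at most $\eta$, for all $t\le h$.*

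*Proof.* By the separating hyperplane theorem, it suffices to show that a threshold rule minimizes $\sum_{t\le h}(\pi_t\,\mathrm{cost}_t+\nu_tx_t)$ for any weights $\pi_t,\nu_t\ge0$.

Use backward induction, with all values zero after day $h$. On day $t$, a located cluster of size $s$ has optimal value $sw_t$, and an unlocated one has optimal value $sw_t+f_t(s)$, where
$$w_t=\nu_t+\beta w_{t+1}+\beta_2f_{t+1}(1)+\min\{\gamma\pi_t,(1-r)w_{t+1}\},$$
$$f_t(s)=\min\Big\{\alpha\pi_t,\ s\max\{(1-r)w_{t+1}-\gamma\pi_t,0\}+\sum_{s'}P(s'\mid s,0)f_{t+1}(s')\Big\}$$
and $f_t(0)=0$. The choice in $w_t$ does not depend on $s$. By induction, the second entry of the minimum in $f_t(s)$ is nondecreasing in $s$. So a threshold rule is optimal. ∎

**Remark 1.** Control can be far cheaper than complete identification. If $1/\log N\ll k/N\ll1$, then by (1) exact nonadaptive identification on the first day needs $(1-o(1))N$ tests, whereas $T^*=o(N)$.

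**Remark 2.** As an illustration, take noiseless tests with $N=10^6$, $k=10^4$, $\beta=0.25$ and $r=0.1$. Formula (1) gives about $192{,}000$ tests, and Corollary 1 gives about $11{,}000$. These are leading-order values, not finite-size guarantees.

**Remark 3.** Noise affects the threshold only through $\kappa$. The community size affects $\tau^*$ only through $\gamma$.

## V. Conclusions and open questions

We found the daily number of pooled tests at which an SIR epidemic with community structure passes from a macroscopic outbreak to containment. To first order, the testing problem is equivalent to pruning a fully observed branching process, with one price for locating an outbreak and another for identifying a person in it.

We have not determined the one-round threshold when $\alpha>0$ and $\beta_1>0$. Its constant lies between $\tau^*$ and $\tau_0$, and Theorem 2(iii) settles it only in the limit of weak coupling. Bounded communities, where local saturation matters, are also not covered. Finally, one could allow many more than $k$ false isolations and ask for the exact trade-off between tests and quarantine.

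## Appendix A. Proof of Lemma 1

If $a=0$, output the empty set. Otherwise condition on the infected set $S$, of size $(a+o(1))k$. Let $\rho\in(0,1)$ be the capacity-achieving probability of input 0. Put each item in each test independently with probability $1-\rho^{1/(ak)}$, and let $O_i(S')$ indicate that pool $i$ meets a set $S'$. For $A\subseteq S'$, define
$$\Gamma(A,S')=\sum_i\log\frac{W(Y_i\mid O_i(S'))}{\mathbb E_A\,W(Y_i\mid O_i(S'))}.$$
Here $\mathbb E_A$ resamples the memberships of the items of $A$ with $Y_i$ held fixed, and a zero numerator gives $-\infty$.

Fix $\eta\in(0,a/2)$ and put $\varepsilon'=\varepsilon/(2a)$. Output any $S'$ with $\big||S'|-ak\big|\le\eta k$ such that $\Gamma(A,S')\ge(1+\varepsilon')|A|\Lambda$ for all $A\subseteq S'$ with $|A|\ge\eta k$.

*The true set qualifies.* Let $V_j$ be the membership indicators in one test. They are i.i.d. and enter symmetrically, so $I(V_j;Y\mid V_1,\dots,V_{j-1})$ is nondecreasing along $S$. Hence
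$$I(V_A;Y\mid V_{S\setminus A})\ge\frac{|A|}{|S|}I(V_S;Y)=\frac{|A|}{|S|}(\kappa-o(1)).$$
It follows that $\mathbb E\,\Gamma(A,S)\ge(1+2\varepsilon'-o(1))|A|\Lambda$. The summands are bounded, because a pool meets $A$ with probability bounded away from 0 and 1. Hoeffding's inequality gives failure probability $e^{-\Omega(k\Lambda)}$ for each of the $2^{O(k)}$ sets $A$.

*Distant sets do not qualify.* Let $A=S'\setminus S$ have size $j\in[\eta k,(a+\eta)k]$. The memberships of $A$ are independent of the outcomes and of the other memberships, so $\mathbb E\,2^{\Gamma(A,S')}\le1$. Thus $S'$ qualifies with probability at most $2^{-(1+\varepsilon')j\Lambda}$. There are at most $2^{|S|}(ek2^\Lambda/j)^j\le2^{j\Lambda+O(k)}$ such sets, so whp none qualifies.

The output therefore has at most $4\eta k$ errors whp. Let $\eta\to0$ slowly. ∎

## Appendix B. Proof of Lemma 2

In expectation there are $O(k)$ pairs of nodes in a common cluster and $O(k^2)$ other pairs. So the expected number of pairs sharing an address is $O(k/C+k^2/N)=o(k)$.

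Let $n_a$ count the nodes in community $a$, and put $g=\min\{k,N/C\}=kG/C$. The same pair count gives
$$\mathbb E\sum_an_a^2=O(k+k^2C/N)=O(k^2/g).$$
Only $O_P(g/\omega)$ communities have more than $\omega C/G$ isolated members. By Cauchy–Schwarz, they contain $O_P(k/\sqrt\omega)=o_P(k)$ nodes.

Finally, a new node's position is uniform and independent of its community and of all earlier isolations. If the community has at most $\omega C/G$ isolated members at that time, the node lands on one of them with probability at most $\omega/G\to0$. ∎

## Appendix C. Proof of Lemma 5

Condition also on the strategy's coins. Restart the forest from the $x$ infected people and run it to day $t+h$, where $h$ is chosen so that $\beta_2\lambda^{h-1}>6$. A *seed tree* is the subtree of a global child produced on day $t$. There are $\mathrm{Poi}(b_2x)$ seed trees, and they are i.i.d.

Call a seed tree *small* if it has at most $K_0$ nodes. Choose the constant $K_0$ so that, for large $N$, small seed trees have at least $5x$ nodes alive on day $t+h$ in expectation. By Chebyshev's inequality, with probability $1-O(1/x)$ they have at least $4x$ such nodes, and the whole forest has at most $K_1x$ nodes, for a constant $K_1$.

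Condition on such a shape and put $\eta=1/(2K_0)$. Different seed trees have independent addresses, and each of their nodes is uniform on the population.

*Collisions.* Expose the addresses outside the small seed trees, and then those of the small seed trees one at a time. Consider the event that a tree repeats an address internally, meets an exposed address, or meets a person who is non-susceptible or isolated at the start of day $t$. Its conditional probability is at most
$$K_0^2/C+K_0(K_1+2)\delta.$$
This is at most $\eta/(2K_1)$ for small $\delta$ and large $N$. So, with probability $1-e^{-\Omega(x)}$, the event occurs for at most $\eta x$ trees. Repeating the argument in reverse order shows that at most $2\eta x$ small trees have any collision.

*Isolations.* The set isolated on days $t,\dots,t+h-1$ is determined by the outcomes of those days. It therefore belongs to a family of at most $|\mathcal Y|^{hT}$ sets, fixed by our conditioning. If the conclusion of the lemma fails, it has at most $(2h+1)x$ members.

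A fixed set of at most that size meets $\eta x$ or more small trees with probability at most
$$2^{K_1x}\big(K_0(2h+1)x/N\big)^{\eta x}\le(x/N)^{\eta x/2},$$
provided $\delta$ is small. For $x\in[M_0k,\delta N]$ and large $N$, we have $x\log(N/x)\ge M_0kL/2$. A large $M_0$ thus ensures $|\mathcal Y|^{hT}\le(N/x)^{\eta x/4}$. By the union bound, with probability $1-e^{-\Omega(x)}$ every set in the family with at most $(2h+1)x$ members meets fewer than $\eta x$ small trees.

Suppose that these events hold and the conclusion fails. Then all but $3\eta x$ small seed trees consist of real nodes that are not isolated before day $t+h$. Hence $X_{t+h}\ge4x-3\eta K_0x>2x$, a contradiction. ∎

## Appendix D. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Take a flow with $x_t\le M$ and $\mathrm{cost}_t\le\tau'<\tau$. Choose a day $j\ge0$ with probability $\varepsilon(1-\varepsilon)^j$. Follow the flow before day $j$, and from day $j$ on locate and empty every cluster.

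Given $j$, we have $\mathrm{cost}_t\le x_t\le M\beta^{t-j}$ for $t\ge j$. Averaging over $j$ gives
$$\mathrm{cost}_t\le\tau'+\frac{\varepsilon M}{1-\beta},\qquad\sum_tx_t\le\frac M\varepsilon+\frac M{1-\beta}.$$
Take $\varepsilon$ small. ∎

*Proof of Lemma 7.* Put $\theta=(1-\beta)/4$, $\rho=\beta+3\theta$ and $m_j=\sqrt\eta\,k\rho^j$. On day $h+j$, as long as $m_j\ge1$, partition the population evenly and uniformly at random into $n_j=\lceil2m_j/\theta\rceil$ bins. Run a coded search in each bin and isolate the decoded person. For large $N$ this takes at most
$$(2/\kappa)\,n_j\log(N/n_j)\le(2/\kappa)\,n_0\log(N/n_0)=O(\sqrt\eta)\,kL$$
tests, which is below $T$ when $\eta$ is small.

Suppose $X_{h+j}\le m_j$. A given infected person shares a bin with another with probability at most $m_j/n_j\le\theta/2$. Otherwise the search errs with probability at most $\theta/2$. For large $N$, therefore,
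$$\mathbb E[X_{h+j+1}\mid\text{past}]\le(b_1+b_2+\theta)X_{h+j}\le(\beta+2\theta)X_{h+j}.$$

Start from $X_h\le\eta k$. By Markov's inequality, the probability that $j$ is the first index with $X_{h+j}>m_j$ is at most $\sqrt\eta\,((\beta+2\theta)/\rho)^j$. These probabilities sum to $O(\sqrt\eta)$.

If there is no such index, the epidemic is over as soon as $m_j<1$, which takes $O(\log k)$ days. The further infections and isolations number at most $O(\sum_j(m_j+n_j))=O(\sqrt\eta)\,k$. Finally, let $\eta\to0$ slowly enough that the hypothesis still holds whp and $h\le\log k$. ∎

## Appendix E. Remaining parts of Theorem 2

Throughout this appendix $\alpha=1$, so $\mathrm{cost}_t$ is the expected number of clusters located on day $t$. Let $a_t$ be the expected number of clusters first present on day $t$. Then $a_0=1$ and $a_t\le x_t$.

**Positivity.** Let $R$ count the clusters first alive on day $n$ in an unpruned tree. Choose $n$ with $\mathbb ER=\beta_2\lambda^{n-1}\ge3$, and put $\eta=1/\mathbb ER^2$. Suppose every daily cost is at most $\eta/n$, and that $a_t\ge1$.

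Consider the subtrees of the clusters first present on day $t$. In expectation, at most $\eta$ of them contain a cluster located on days $t,\dots,t+n-1$. By Cauchy–Schwarz,
$$a_{t+n}\ge3a_t-\sqrt{\eta\,a_t\,\mathbb ER^2}\ge2a_t.$$
So $x_t$ is unbounded, and $\tau^*\ge\eta/n>0$.

**Lower bound in (iii).** The size $Z_t$ of an unpruned cluster is a Galton–Watson process with mean $\mu=1-r+\beta_1>1$, finite variance and survival probability $\sigma$. Hence $Z_t/\mu^t$ converges almost surely to a limit that is positive on survival [23].

Fix a small $\varepsilon>0$ and put
$$t^*=\frac{\ln(1/\beta_2)}{\ln\mu},\qquad n=\lceil(1+2\varepsilon)t^*\rceil,\qquad g=\beta_2^{-1-\varepsilon}.$$
Since $\mu^n/g\to\infty$, we have $\mathbb P(Z_n\ge g)\to\sigma$ as $\beta_2\to0$.

Suppose every daily cost is at most $(1-\varepsilon)\sigma/n$, and that $a_t\ge1$. In expectation, at most $(1-\varepsilon)\sigma$ clusters are located on days $t,\dots,t+n-1$. For small $\beta_2$, the expected number of clusters of size at least $g$ on day $t+n$ is therefore at least $a_t\varepsilon\sigma/2$. This gives
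$$a_{t+n+1}\ge\beta_2\,g\,a_t\varepsilon\sigma/2\ge2a_t.$$
Again $x_t$ is unbounded, so $\tau^*\ge(1-\varepsilon)\sigma/n$.

**Upper bound in (iii).** Now put $n=\lfloor(1-2\varepsilon)t^*\rfloor$ and $n_0=\lfloor\varepsilon t^*\rfloor$. Give each cluster a uniform residue modulo $n$. Locate it on the first day $t\ge n_0$ with that residue on which it is present, and empty it on that day and every later day.

A cluster waits at most $n+n_0$ days, after which its mean size is multiplied by $\beta_1<1$ each day. Its expected size summed over all days is thus $O(\mu^{n+n_0})=O(\beta_2^{\varepsilon-1})$, and it starts $O(\beta_2^\varepsilon)$ new clusters in expectation. For small $\beta_2$, the expected total number of non-root clusters is then $O(\beta_2^\varepsilon)$. Consequently $\sum_tx_t<\infty$ and
$$\mathrm{cost}_t\le\frac{\mathbb P(Z_{n_0}>0)}n+O(\beta_2^\varepsilon)=\frac{\sigma+o(1)}n.$$
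Letting $\varepsilon\to0$ in the two bounds gives the formula.

**One-round implementation.** This last policy ignores cluster sizes, so it needs no census. Fix $\beta_2$, a horizon $h$ and a small $\varepsilon'>0$, and use the buckets of Section IV-C. Give each community an independent uniform residue modulo $n$. Initially no community is marked. On day $t\ge n_0$, call an unmarked community *due* if its residue is that of $t$. Apply Lemma 1 twice in the same round.

- First take the due communities as items, with $\Lambda=L$. Mark those declared infected.
- Second take the pairs (bucket, position) as items. Each pair stands for the people with that position in the bucket's due or previously marked communities. There are $\lceil Jk\rceil C\le k2^{\varepsilon'L}$ pairs, so we may take $\Lambda=\varepsilon'L$.

For each pair declared infected, isolate that position in one marked community of the bucket, if there is one.

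Define clean trees as in Section IV-C, with these two decoders in place of the census and searches. We argue by induction on the day. If only $o_P(k)$ trees are unclean so far, then by (2) and the law of large numbers each set of items has $ak+o_P(k)$ infected members, for a constant $a$ determined by the flow. Lemma 1 then gives $o_P(k)$ errors. Each error concerns one bucket, so only $o_P(k)$ further trees become unclean.

Thus $X_t=kx_t+o_P(k)$, there are $o_P(k)$ false isolations, and day $t$ uses at most $(\mathrm{cost}_t+O(\varepsilon'))kL/\kappa$ tests. Taking $\varepsilon'$ small and applying Lemma 7 completes the proof. ∎
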